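# A Short Proof of Convexity Above a Service Rate Threshold for a Finite-Buffer Loss Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ghamkhari and Mohsenian-Rad proved that the Kim–Shroff loss probability formula for a finite G/D/1 buffer is convex and non-increasing once the service rate exceeds the mean arrival rate by half a standard deviation. We give a short proof that rests on an elementary integral comparison and a perfect square. They also asserted, without proof, that the formula is not convex between the mean arrival rate and this threshold. We prove this when the buffer size is positive and the variance of the arrivals in $n$ slots is unbounded and $o(n^2)$. Examples show that none of these conditions can simply be dropped.**

***Keywords*: Convexity, finite buffers, loss probability, normal loss function.**

## I. Introduction

Choosing the service rate of a finite buffer means balancing the cost of capacity against the cost of lost requests. This choice is much easier to optimize when the loss model is convex. Convexity of exact loss functions is studied in [1], but an approximation, such as the formula of Kim and Shroff [2], needs its own analysis. For data center models in which the buffer size is proportional to the service rate, such analyses appear in [3], [4]. For a fixed buffer size, the result is due to Ghamkhari and Mohsenian-Rad [5, Theorem 1], and theirs is the only earlier proof that we know. It uses two rational bounds on the Gaussian tail. Each is obtained by differentiating an auxiliary function and taking a limit, and the second also requires a numerically located zero. In this letter, we remove both bounds. The idea is to move one Gaussian factor from the prefactor of the formula into its exponent, after which the second derivative is bounded below by a *perfect square* times a positive function.

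## II. Example Service Rate Allocation Problem

The role of convexity can be seen in the following problem from [5]. A server operates $N$ buffers for a time $T$. Buffer $i$ has mean arrival rate $\lambda_i$, service rate $\mu_i$ and loss probability $q_i(\mu_i)$. Its revenue $R_i$ is concave and non-decreasing, and its cost $C_i$ is convex. The best rates solve

$$\underset{\mu_i\ge 0}{\textbf{Maximize}}\;\;\sum_{i=1}^N \Big[R_i\big(T\lambda_i(1-q_i(\mu_i))\big)-C_i(\mu_i)\Big]. \tag{1}$$

If every $q_i$ is convex, then the objective is concave, and so is its average over several traffic scenarios.

## III. Loss Probability Model

Consider a buffer of size $L\ge0$ whose arrivals have mean $\lambda>0$, variance $\sigma^2>0$ and auto-covariance $\rho(l)$. The total arrivals in $n$ consecutive slots have variance

$$V_n=n\sigma^2+2\sum_{l=1}^{n-1}(n-l)\rho(l). \tag{2}$$

Every auto-covariance satisfies $\rho(l)\le\sigma^2$, so

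$$V_n\le n^2\sigma^2. \tag{3}$$

For a service rate $\mu\ge\lambda$, the Kim–Shroff formula is

$$q_I(\mu)=\alpha(\mu)\,e^{-\frac12\inf_{n\ge1}m_n(\mu)}, \tag{4}$$

where

$$\alpha(\mu)=\frac{e^{(\mu-\lambda)^2/(2\sigma^2)}}{\lambda\sqrt{2\pi}\,\sigma}\int_\mu^\infty(r-\mu)\,e^{-(r-\lambda)^2/(2\sigma^2)}\,dr, \tag{5}$$

$$m_n(\mu)=\frac{(L+n(\mu-\lambda))^2}{V_n}. \tag{6}$$

As in [5], formula (6) presupposes that $V_n>0$. We write an infimum in (4) to cover the case where no minimum is attained.

**Theorem 1:**

(a) The function $q_I$ is non-increasing on $[\lambda,\infty)$ and convex on $[\lambda+0.5\sigma,\infty)$.

(b) It is not in general convex on $[\lambda,\lambda+0.5\sigma]$. More precisely, if $L>0$, $\sup_n V_n=\infty$ and $V_n/n^2\to0$, then $q_I$ is not convex on $[\lambda,\lambda+\varepsilon]$ for any $\varepsilon>0$.

Appendix A proves part (a) and replaces the whole proof of [5, Theorem 1]. Appendix B proves part (b), for which [5] gives no argument. The non-convexity clause is stated there without conditions. It must be read as "not convex in general," since Section IV exhibits queues for which $q_I$ is convex on all of $[\lambda,\infty)$.

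To cover every service rate, [5] joins $q_I$ to the line $q_{II}(\mu)=(\lambda-\mu)/\lambda$. Call a pair $(\mu_I,\mu_{II})$ *admissible* if $\mu_I\ge\lambda+0.5\sigma$ and the right tangent line $\tau$ of $q_I$ at $\mu_I$ meets $q_{II}$ at $\mu_{II}\in[\lambda-\sigma,\lambda]$. The combined model is

$$q(\mu)=\begin{cases}q_{II}(\mu), & \mu<\mu_{II},\\ \tau(\mu), & \mu_{II}\le\mu\le\mu_I,\\ q_I(\mu), & \mu>\mu_I.\end{cases} \tag{7}$$

**Theorem 2:** Admissible pairs exist, and for each of them $q$ is convex on $[0,\infty)$.

This is [5, Theorem 2], together with the existence claim whose proof is omitted there. Appendix C derives it from Theorem 1(a).

## IV. Case Studies

First, suppose that $L>0$, $\rho(l)\ge0$ and $\rho(l)\to0$. This includes independent arrivals. By (2),

$$V_n\ge n\sigma^2,\qquad \frac{V_n}{n^2}\le\frac{\sigma^2}{n}+\frac2n\sum_{l=1}^{n-1}\rho(l)\to0.$$

Hence Theorem 1(b) applies, however large the buffer is. In particular, a large buffer does not make $q_I$ convex on all of $[\lambda,\infty)$, contrary to an intermediate claim in [5, Appendix B]. We do not address the accuracy theorem in whose proof that claim appears.

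Next, we show that none of the three conditions in Theorem 1(b) can be dropped. Let $Z_i$ be independent uniform random signs. We use the notation of Appendix A.

1. *Zero buffer.* For arrivals $\lambda+\sigma Z_i$ and $L=0$, we have $V_n=n\sigma^2$ and $m_n=nt^2$. Thus $q_I=cG$.
2. *Bounded variance.* For arrivals $\lambda+\sigma(Z_i-Z_{i-1})/\sqrt2$ and $L>0$, we have $V_n=\sigma^2$. The minimum is at $n=1$, so $q_I=cf_1$, with $k_1=0$.
3. *Quadratic variance.* For arrivals $\lambda+\sigma Z_0$ in every slot and $L>0$, we have $V_n=n^2\sigma^2$ and $\inf_n m_n=t^2$. Thus $q_I=cG$.

Each example violates exactly one condition. In each, (10)–(12) show that $q_I$ is convex on $[\lambda,\infty)$.

## V. Conclusions

After one factor is regrouped, the convexity of the Kim–Shroff formula for $\mu\ge\lambda+0.5\sigma$ reduces to the identity $1-k+k^2/4=(1-k/2)^2$. Under the conditions of Theorem 1(b), the same expression for the second derivative shows that convexity fails near $\mu=\lambda$.

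## Appendix A: Proof of Theorem 1(a)

As in [5], we use the variable $t=(\mu-\lambda)/\sigma\ge0$ and treat each $n$ separately. The bound (3) also appears in [5, Appendix B], for a different purpose. Primes denote derivatives in $t$. Define

$$G(t)=\int_t^\infty(u-t)e^{-u^2/2}du,\qquad h_n(t)=\frac{(L+n\sigma t)^2}{2V_n}-\frac{t^2}{2}. \tag{8}$$

Up to a constant factor, $G$ is the classical normal loss function; see, e.g., [6]. Substituting $r=\lambda+\sigma u$ in (5) gives $\alpha=c\,e^{t^2/2}G$, where $c=\sigma/(\lambda\sqrt{2\pi})$. Therefore

$$q_I=c\,\sup_{n\ge1}f_n,\qquad f_n=Ge^{-h_n}. \tag{9}$$

A supremum of non-increasing functions is non-increasing, and a supremum of convex functions is convex. It thus suffices to consider one $f_n$.

*Step 1:* We have $G'=-\int_t^\infty e^{-u^2/2}du$ and $G''=e^{-t^2/2}=\int_t^\infty ue^{-u^2/2}du$. Since $u-t\le u$,

$$G'<0<G\le G''. \tag{10}$$

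Also, by (3) and $L\ge0$,

$$k_n\triangleq h_n''=\frac{n^2\sigma^2}{V_n}-1\ge0,\qquad h_n'=k_nt+\frac{n\sigma L}{V_n}\ge k_nt\ge 0. \tag{11}$$

Hence $f_n$ is a product of two positive non-increasing functions, and is non-increasing.

*Step 2:* The product rule gives

$$e^{h_n}f_n''=G''-2G'h_n'+\big((h_n')^2-k_n\big)G. \tag{12}$$

By Step 1, the first term is at least $G$ and $-2G'h_n'\ge0$. For $t\ge1/2$ we also have $h_n'\ge k_n/2$. Consequently,

$$e^{h_n}f_n''\ \ge\ \Big(1+\frac{k_n^2}{4}-k_n\Big)G\ =\ \Big(1-\frac{k_n}{2}\Big)^2G\ \ge\ 0. \qquad\blacksquare$$

*Remark:* The argument in [5] reaches $t\ge0.466$, slightly beyond the stated theorem. That range is also covered if we keep the middle term of (12). Integration by parts gives $-G'=\int_t^\infty u(u-t)e^{-u^2/2}du\ge tG$, so $G''=G-tG'\ge(1+t^2)G$. Thus (12) is at least $(1+(k_n+1)^2t^2-k_n)G$. For $t\ge1/\sqrt8\approx0.354$, this is at least $(k_n-3)^2G/8\ge0$.

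## Appendix B: Proof of Theorem 1(b)

We show that the term $-k_nG$ dominates (12) at suitable points near $t=0$. Regard $m_n$ as a function of $t$. The assumption $V_n/n^2\to0$ means that $k_n\to\infty$.

Since $m_n\ge(k_n+1)t^2$, on any compact interval in $(0,\infty)$ the infimum in (4) is a minimum of finitely many quadratics. Distinct quadratics agree at no more than two points, so a single index attains the minimum on some open subinterval. We can therefore choose $t_j\downarrow0$ and indices $n_j$ such that $q_I=cf_{n_j}$ in a neighborhood of $t_j$.

Let $M_j=m_{n_j}(t_j)=\min_n m_n(t_j)$. For each fixed $n$, we have $\limsup_j M_j\le m_n(0)=L^2/V_n$. As $V_n$ is unbounded, $M_j\to0$. Since $M_j\ge L^2/V_{n_j}$ and $L>0$, it follows that $n_j\to\infty$, and hence $k_{n_j}\to\infty$. Moreover,

$$0\le h_{n_j}'(t_j)\le\tfrac12m_{n_j}'(t_j)=\sqrt{(k_{n_j}+1)M_j}=o\big(\sqrt{k_{n_j}}\big).$$

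The functions $G$, $G'$ and $G''$ are continuous at $0$. Dividing (12) by $k_{n_j}$ therefore gives

$$e^{h_{n_j}(t_j)}f_{n_j}''(t_j)/k_{n_j}\to-G(0)=-1.$$

Thus $q_I$ has a negative second derivative at service rates arbitrarily close to $\lambda$. ∎

## Appendix C: Proof of Theorem 2

For existence, take $\mu_I=\lambda+2\sigma$. By Theorem 1(a), the tangent $\tau$ is non-increasing and satisfies $\tau\le q_I$ on $[\lambda+0.5\sigma,\infty)$. Hence $\tau(\lambda)\ge q_I(\mu_I)>0=q_{II}(\lambda)$. Also, $q_I\le c$, because $h_n\ge0$ by (3) and $G\le1$ by (10). Since $\tau$ is affine,

$$\tau(\lambda-\sigma)=2\tau(\lambda+0.5\sigma)-\tau(\mu_I)\le2c<\sigma/\lambda=q_{II}(\lambda-\sigma).$$

The two lines therefore meet in $[\lambda-\sigma,\lambda]$.

Now take any admissible pair. The lines agree at $\mu_{II}<\mu_I$, and $\tau(\mu_I)>0>q_{II}(\mu_I)$, so $\tau$ has the larger slope. Thus the three convex pieces in (7) join continuously, and the slope does not decrease at either junction. Hence $q$ is convex. ∎

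## References

[1] K. Kumaran, M. Mandjes, and A. Stolyar, "Convexity properties of loss and overflow functions," *Operations Research Letters*, vol. 31, no. 2, pp. 95–100, 2003.

[2] H. S. Kim and N. B. Shroff, "Loss probability calculations and asymptotic analysis for finite buffer multiplexers," *IEEE/ACM Transactions on Networking*, vol. 9, no. 6, pp. 755–768, 2001.

[3] M. Ghamkhari and H. Mohsenian-Rad, "Energy and performance management of green data centers: A profit maximization approach," *IEEE Transactions on Smart Grid*, vol. 4, no. 2, pp. 1017–1025, 2013.

[4] A. Kiani and N. Ansari, "Profit maximization for geographical dispersed green data centers," arXiv:1504.01782, 2015.

[5] M. Ghamkhari and H. Mohsenian-Rad, "A convex optimization framework for service rate allocation in finite communications buffers," *IEEE Communications Letters*, vol. 20, no. 1, 2016, doi:10.1109/LCOMM.2015.2499740.

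[6] R. Rossi, S. A. Tarim, S. Prestwich, and B. Hnich, "Piecewise linear lower and upper bounds for the standard normal first order loss function," *Applied Mathematics and Computation*, vol. 231, pp. 489–502, 2014.
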